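# Skill Estimation without Odd Cycles: Learning Bipartite Crowds from Structure in the Ground Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-coin Dawid–Skene model, Ma, Olshevsky, Saligrama and Szepesvári showed that a connected crowd can be learned only if its interaction graph has an odd cycle, provided nothing is known about the true labels. We ask how much must be known about the labels for the odd cycle to become unnecessary. Suppose that skills are positive, every task has at least two workers, and the true label sequence lies in a known Borel set $\mathcal H$. We prove that a connected bipartite crowd is learnable if and only if noisy copies of the members of $\mathcal H$ can be distinguished from fair coin flips at every noise level. With finitely many tasks, the minimax risk of skill estimation is bounded above and below through an entropy deficiency of $\mathcal H$. The Hausdorff dimension below which every $\mathcal H$ suffices is exactly Wyner's common information of a pair of workers. Finally, a single polynomial-time estimator, given no knowledge of $\mathcal H$, is consistent whenever the true labels do not form a normal sequence.

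**Keywords:** crowdsourcing, learnability, interaction graph, common information

## 1. Introduction

Labels collected from a crowd are best combined by a vote that weights each worker according to her skill. Skills are rarely known, so they are usually inferred from how often workers agree. In the single-coin version of the model of Dawid and Skene (1979), workers with skills $s_i$ and $s_j$ produce labels with correlation $s_is_j$. Skill estimation is then a rank-one matrix completion problem on the graph of workers who share tasks.

Ma et al. (2019) identified the obstruction to this approach. If the graph is bipartite, one can multiply the skills on one side by a constant and divide those on the other side by it without changing any correlation. Natural workflows have this form: each item may go to one annotator and one reviewer, or to one person and one model. When the two disagree, the correlations do not say whom to believe.

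Their impossibility result assumes *truth-completeness*, meaning that every sequence of true labels is allowed. Usually something is known. The classes may be imbalanced, some items may be duplicates, or the labels may be realizable by a large family of classifiers. We therefore ask: *which knowledge about the truth can replace an odd cycle, and how much is it worth?*

Two difficulties arise when this knowledge is an arbitrary set $\mathcal H$ of sequences. First, $\mathcal H$ may allow $2^{T-o(T)}$ labelings of $T$ tasks, so we cannot hope to decode the truth and then grade the workers against it. Second, a lower bound must handle priors on $\mathcal H$ with arbitrary dependence between tasks. We obtain the following results.

1. We characterize the Borel sets $\mathcal H$ that make a bipartite crowd learnable. It is necessary and sufficient that one noisy worker's labels can be recognized as non-random (Theorem 1).
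2. For finitely many tasks, we prove minimax upper and lower bounds for every $\mathcal H$. Informally, each bit of redundancy in the truth that survives noise is worth a constant number of gold-standard labels (Theorem 2).
3. We find the exact size below which every $\mathcal H$ suffices. For workers who agree on 80% of their tasks it is about $0.706$ bits per task (Theorem 3).
4. We give a polynomial-time estimator that needs no prior knowledge and can fail only if all finite patterns occur in the truth with their fair-coin frequencies (Theorem 4).

*The lower bound rests on an inequality that may be useful elsewhere. If an arbitrary distribution on the hypercube is observed through a fixed amount of noise, the Fisher information about the noise level is at most a dimension-free constant times the divergence of that distribution from uniform.*

## 2. Related Work

*Interaction Graphs:* The closest work is Theorem 1 of Ma et al. (2019), whose model and notion of regret we use. For positive skills, the necessity of an odd cycle is the case $\mathcal H=\{\pm1\}^{\mathbb N}$ of our Theorem 1.

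*Substitutes for a Third Label:* Three conditionally independent views identify a latent class model under rank conditions (Allman et al., 2009), and several kinds of structure are known to stand in for a view. Hui and Walter (1980) use two tests on two populations with different prevalences. Khetan et al. (2018) grade workers against a trained classifier. Liu, Cheng and Zhang (2023) show that three noisy labels are necessary and sufficient at the level of one instance, and that neighbors or disentangled features can supply the missing views. Ibrahim et al. (2023) obtain finite-sample guarantees from i.i.d. features under anchor-point and specialist assumptions. Abraham et al. (2023) determine minimax rates when the truth is a two-state Markov chain.

Each of these works treats a particular kind of structure, and most allow more general noise than we do. We restrict the noise to the single-coin model and obtain a necessary and sufficient condition over all structures. We know of no earlier result of this kind. Having two labels per task matters: from one noisy copy of a stationary source, the noise level is in general determined only up to an interval (Gemelos et al., 2006).

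*Tools:* We use the correspondence between null sets and betting strategies (Ville, 1939), and ideas from its versions for Hausdorff dimension (Lutz, 2003) and normality (Schnorr and Stimm, 1972). Lemma 4 combines information projection (Csiszár, 1975) with reverse hypercontractivity (Mossel et al., 2013), applied in the manner of Liu, van Handel and Verdú (2020). The capacity argument in Appendix C is modeled on Ambrosio et al. (2015). Common information and the soft-covering lemma are due to Wyner (1975).

**Notation and conventions:** Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\circ$ is the entrywise product. The law of fair $\pm1$ coin flips is $\lambda$. Let $\xi$ have independent $\pm1$ entries with means $\rho_t$. We write $Q_\rho f(u)=\mathbb E f(u\circ\xi)$, and $\mu Q_\rho$ for the law of $g\circ\xi$ when $g\sim\mu$. A scalar subscript means that all the means are equal. The squared Hellinger distance is $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The divergence of a coin with mean $x$ from a fair coin is
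$$\chi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
Proofs not given in the text are in the appendix.

## 3. Formal problem statement

There are $W$ workers with unknown skills $s\in(0,1)^W$, a known assignment set $A\subset[W]\times\mathbb N$, and an unknown truth $g\in\{\pm1\}^{\mathbb N}$. For $(i,t)\in A$ we observe $Y_{i,t}=g_tZ_{i,t}$, where the $Z_{i,t}$ are independent $\pm1$ variables with mean $s_i$. We write $Y_t$ for the labels of task $t$. **Throughout, every task has at least two workers.**

The *interaction graph* $G=([W],E)$ joins two workers if they share infinitely many tasks. We assume that $G$ is connected. If it has an odd cycle, the correlations determine $s$ for every $g$ (Ma et al., 2019). So **we also assume that $G$ is bipartite**, and call its sides left and right.

A task is *regular* if it has exactly two workers and they are adjacent in $G$. Every other task contains a non-adjacent pair, so the number $n_0$ of irregular tasks is finite. On a regular task, $i_t$ is the left worker and $j_t$ the right one. On an irregular task, $i_t$ is any one of its workers. We put $U_t=Y_{i_t,t}$.

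An *inference schema* $\gamma$ computes, for each $T$, scores $\gamma^{(T)}_1,\dots,\gamma^{(T)}_T$ from $Y_1,\dots,Y_T$. Its loss is $\frac1T\sum_{t\le T}\mathbb P_{s,g}(\gamma_t^{(T)}g_t\le0)$. Its *regret* $\overline R_T(s,g)$ is this loss minus the loss of the oracle vote $\sum_iY_{i,t}\log\frac{1+s_i}{1-s_i}$.

**Definition 1 (Learnability).** Let $\mathcal S$ be a set of skill vectors and $\mathcal H$ a nonempty set of label sequences, called the *truth class*. The set $\mathcal S\times\mathcal H$ is *learnable* if some schema has $\limsup_T\overline R_T(s,g)\le0$ for all $(s,g)\in\mathcal S\times\mathcal H$. *Skills are estimable* on it if some sequence of estimators converges almost surely to $s$ under each such $(s,g)$.

We allow negative regret because the oracle makes no use of $\mathcal H$.

### 3.1 The Deficiency of a Truth Class

On a regular task whose workers have skills $\alpha$ and $\beta$, the pair of labels $y$ has probability
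$$p_0(y)\bigl(1+g_tm(y)\bigr),\qquad p_0(y)=\frac{1+\alpha\beta y_1y_2}4,\qquad m(y)=\frac{\alpha y_1+\beta y_2}{1+\alpha\beta y_1y_2}.\tag{1}$$
If $g_t$ is a fair coin, only the product $\alpha\beta$ remains visible. This suggests measuring how well a truth drawn from $\mathcal H$ can imitate fair coins after noise is added.

**Definition 2 (Deficiency).** For $r\in(0,1)$ and a nonempty Borel set $\mathcal H$ of finite or infinite sequences, let
$$D_r(\mathcal H)=\inf_{\mu:\ \mu(\mathcal H)=1}\mathrm{KL}(\mu Q_r\,\|\,\lambda).$$

For $T$ tasks, this is $T\log2$ minus the largest possible entropy of the labels of one worker of skill $r$.

## 4. Estimation with a Virtual Worker

A *virtual worker* is a sequence $a_t\in[-1,1]$ in which $a_t$ is a function of $Y_1,\dots,Y_{t-1}$. We think of $a_t$ as a guess at $g_t$, but assume no model for its accuracy. For an oriented edge $e=(i,j)$, summing over the regular tasks $t\le T$ shared by $i$ and $j$, put
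$$S=\sum a_tY_{i,t},\qquad S'=\sum a_tY_{j,t},\qquad V=\sum a_t^2,\qquad \Sigma_{e,T}=S-V/4 .$$
We call $\Sigma_{e,T}$ the *score*. The sums $S$ and $S'$ are noisy versions of $s_i$ and $s_j$ times the same unknown number $\sum a_tg_t$. A large score certifies that their ratio is accurate.

**Lemma 1.** *Fix $s$, $g$, a virtual worker, an oriented edge $e=(i,j)$ and $\sigma,x>0$. With probability at least $1-2e^{-x}$, at every $T$ with $\Sigma_{e,T}\ge\sigma$,*
$$\Bigl|\frac{S'}S-\frac{s_j}{s_i}\Bigr|\le\frac{8+x}{s_i\sqrt\sigma}.$$

### 4.1 The Plug-in Estimator

Let $\tilde C_{ij}$ be the average of $Y_{i,t}Y_{j,t}$ over the shared tasks so far. Given a ratio $S'/S$ on the edge $(i,j)$, set
$$\hat s_j=\bigl(\tilde C_{ij}\,S'/S\bigr)^{1/2},\qquad \hat s_v=\tilde C_{uv}/\hat s_u\quad\text{along a spanning tree rooted at }j.\tag{2}$$
An arbitrary default is used when (2) is undefined. In the language of matrix completion, the virtual worker reveals the diagonal entry $s_j^2$, which is an odd cycle of length one.

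Given a countable list of virtual workers, at time $T$ we choose the triple $(k,e,n)$ with $k,n\le T$ that maximizes $\Sigma^{(k)}_{e,n}-k$, where $k$ is the position in the list. We use its ratio in (2).

**Lemma 2.** *Under any $(s,g)$, this estimator converges to $s$ almost surely on the event that the score of some listed worker on some oriented edge is unbounded above.*

### 4.2 From Tests to Virtual Workers

Any way of betting against the randomness of $U$ yields a virtual worker.

**Lemma 3.** *Let $M_t(u_1,\dots,u_t)$ be a positive martingale under $\lambda$. There is a virtual worker whose scores, summed over the edges oriented from left to right, satisfy*
$$\sum_e\Sigma_{e,T}\ge\log\bigl(M_T(U)/M_0\bigr)-n_0\qquad\text{for all }T.$$

*Proof.* We can write $M_t=M_{t-1}(1+a_tu_t)$, where $a_t\in(-1,1)$ depends on $u_1,\dots,u_{t-1}$. Evaluate $a_t$ at $U$. On regular tasks use $\log(1+x)\le x-x^2/4$, valid for $-1<x\le1$. On the others use $\log(1+x)\le1$. ∎

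## 5. Theoretical Results

We first treat infinitely many tasks and then give finite-task bounds. After that we consider classes of which only the size is known, and then the case of no prior knowledge.

### 5.1 Learnability

**Theorem 1 (Characterization of learnability).** *Let $G$ be connected and bipartite, and let $\mathcal H\subset\{\pm1\}^{\mathbb N}$ be a nonempty Borel set. The following are equivalent.*

1. *$(0,1)^W\times\mathcal H$ is learnable.*
2. *Skills are estimable on $(0,1)^W\times\mathcal H$.*
3. *$D_r(\mathcal H)=\infty$ for every $r\in(0,1)$.*
4. *There is a Borel set $F$ with $\lambda(F)=0$ such that $(\delta_gQ_r)(F)=1$ for all $g\in\mathcal H$ and $r\in(0,1)$.*

Condition 4 asks only that the labels of a single worker be recognizably different from coin flips. The divergence in condition 3 may accumulate arbitrarily slowly. Neither condition involves the assignment, so a class that works for one connected bipartite crowd works for all of them.

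Sufficiency rests on turning deficiency into a test that does not depend on the unknown skills.

**Lemma 4.** *Let $\mathcal H\subset\{\pm1\}^T$ be nonempty, $0<r<\kappa<1$, $\epsilon=(1-r/\kappa)/2$ and $D=D_r(\mathcal H)$. There is a function $\Lambda:\{\pm1\}^T\to(0,\infty)$ with $\mathbb E_\lambda\Lambda\le\epsilon^{-W}$ such that*
$$\mathbb P_{s,g}\bigl(\log\Lambda(U)\le D/2\bigr)\le e^{-\epsilon D/4}\qquad\text{for all }s\in[\kappa,1]^W,\ g\in\mathcal H.$$

For necessity, let $s^{\alpha,\beta}$ give skill $\alpha$ to all left workers and $\beta$ to all right workers.

**Lemma 5.** *Let $1>\alpha>\beta>0$ and $\mu(\mathcal H)=1$. Suppose that under $s^{\alpha,\beta}$ and $g\sim\mu$, the law of the labels of the regular tasks is absolutely continuous with respect to $p_0^{\otimes\infty}$. Then $\{s^{\alpha,\beta},s^{\beta,\alpha}\}\times\mathcal H$ is not learnable.*

**Remark:** The assumption of two workers per task cannot be dropped. Let workers 1 and 2 share the even tasks, where the truth is unconstrained. Let worker 1 alone label the odd tasks, where the truth is known to have a positive limiting mean. Condition 4 holds. But draw the truth independently, with mean $0$ on even tasks and mean $b>0$ on odd tasks. The law of the data then depends only on $s_1s_2$ and $s_1b$, so skills are not estimable.

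### 5.2 Finite-Task Bounds

Now let there be $T$ tasks, each with exactly two workers. Here $G$ joins workers who share at least one task, and $N_{\min}$ is the smallest number of tasks on an edge. For nonempty $\mathcal H\subset\{\pm1\}^T$ and $\kappa\in(0,1)$, define the minimax risk
$$\mathcal R(\mathcal H)=\inf_{\hat s}\ \sup_{s\in[\kappa,1]^W,\ g\in\mathcal H}\mathbb E_{s,g}\|\hat s-s\|_\infty^2 .$$

**Theorem 2.** *Let $G$ be connected and bipartite, $0<r<\kappa$ and $\frac{2\kappa}{1+\kappa^2}<r'<1$. Then*
$$\frac{c_1}{1+D_{r'}(\mathcal H)}\ \le\ \mathcal R(\mathcal H)\ \le\ \frac{c_2}{1+D_r(\mathcal H)}+\frac{c_2}{N_{\min}}.$$
*Here $c_1>0$ depends only on $\kappa,r'$, and $c_2$ only on $\kappa,r,W$.*

Since $D_r\le T\log2$, the last term can be absorbed when each edge carries a fixed fraction of the tasks. The two bounds use different noise levels. They determine the rate whenever $1+D_r$ and $1+D_{r'}$ are comparable, as in the table of Section 6.

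The lower bound comes from the following inequality.

**Lemma 6.** *Let $\nu$ be a fully supported law on $\{\pm1\}^T$ and let $J\subset[T]$. For $\rho=(\rho_1,\rho_2)$, let $P_\rho$ be obtained from $\nu$ by noise with mean $\rho_1$ on $J$ and $\rho_2$ off $J$. For each compact interval $I\subset(0,1)$ there is a constant $c_I$, independent of $T$, $J$ and $\nu$, such that*
$$d_H^2(P_\rho,P_{\rho'})\le c_I\,\|\rho-\rho'\|^2\,\mathrm{KL}(\nu\|\lambda)\qquad\text{for all }\rho,\rho'\in I^2.$$

### 5.3 A Sharp Threshold for the Size of the Class

The Hausdorff dimension $\dim\mathcal H$ is the infimum of those $R$ for which $\mathcal H$ can be covered by cylinders of finite words $v$ with $\sum_v2^{-R|v|}$ arbitrarily small. In particular, $\dim\mathcal H\le R$ if $\mathcal H$ has at most $2^{RT}$ prefixes of length $T$ for infinitely many $T$. For $c\in(0,1)$, let
$$\mathcal S_c=\{s\in(0,1)^W:\ s_is_j\ge c\text{ on every edge}\},\qquad w(c)=\frac{2\chi(\sqrt c)-\chi(c)}{\log2}.$$
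The number $w(c)$ is the common information, in bits, of two fair bits with correlation $c$ (Wyner, 1975).

**Theorem 3.** *Let $G$ be connected and bipartite.*

*(a) If $\dim\mathcal H<w(c)$, then $\mathcal S_c\times\mathcal H$ is learnable and skills are estimable on it.*

*(b) For every $R>w(c)$ there is a closed $\mathcal H$ with $\dim\mathcal H\le R$ such that $\mathcal S_c\times\mathcal H$ is not learnable.*

### 5.4 Learning without Prior Knowledge

A sequence is *normal* if, for every $\ell$, each word of length $\ell$ occurs in it with limiting frequency $2^{-\ell}$.

**Theorem 4.** *Let $G$ be connected and bipartite. There is an estimator, computable in time polynomial in $T$, that converges almost surely to $s$ for every $s\in(0,1)^W$ and every $g$ that is not normal. On these instances its plug-in vote has $\limsup_T\overline R_T\le0$.*

This covers almost every sample path of every stationary ergodic source other than the fair coin.

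## 6. Examples

**Finite Classes:** Suppose each edge carries a fixed fraction of the tasks. Theorem 2 gives the following rates, with constants depending on that fraction, $\kappa$ and $W$.

| What is known about the truth | $1+D_r$ | Order of $\mathcal R$ |
|---|---|---|
| The answers to $k$ tasks | $1+k\chi(r)$ | $1/(1+k)$ |
| $k$ disjoint pairs of tasks have equal answers | $1+k\chi(r^2)$ | $1/(1+k)$ |
| $\sum_tg_t\ge bT$, where $0\le b\le 1$ | $\asymp1+b^2T$ | $1/(1+b^2T)$ |
| $\log\lvert\mathcal H\rvert\le T\chi(\kappa)/2$ | $\asymp T$ for $r$ near or above $\kappa$ | $1/T$ |

For the first two rows, suppose the parities of disjoint blocks of lengths $\ell_k$ are known. Then $D_r=\sum_k\chi(r^{\ell_k})$: passing to the noisy parities gives the lower bound, and the uniform prior attains it. The last row follows from the general bounds
$$T\chi(r)-\log|\mathcal H|\le D_r(\mathcal H)\le\log\bigl(2^T/|\mathcal H|\bigr).$$
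For the third row, subadditivity of entropy and convexity of $\chi$ give $D_r\ge T\chi(rb)$. The matching upper bound follows from the last display and the standard lower bound on binomial tails.

**Large Hypothesis Classes:** Workers who agree with probability $0.8$ have $c=0.6$ and $w(c)\approx0.706$. Suppose a family of classifiers has VC dimension at most $0.19\,T$ on the first $T$ tasks, for large $T$. By Sauer's lemma it induces at most $2^{0.702T}$ labelings. By Theorem 3, knowing that the truth lies in this family replaces the odd cycle.

**Fragile Knowledge:** Infinitely many known bits need not suffice. If the parities of disjoint blocks of lengths $\ell_k=\lceil\log k\rceil$, $k\ge2$, are known, then $\lambda(\mathcal H)=0$. Yet $D_r<\infty$ for $r<e^{-1/2}$, so $(0,1)^W\times\mathcal H$ is not learnable. With $\ell_k=o(\log k)$ it is learnable.

## 7. Conclusions

A bipartite interaction graph prevents learning exactly when the truth, seen through some level of noise, can pass for fair coin flips. Any test that rules this out can be converted into a virtual worker, who supplies a diagonal entry of the correlation matrix.

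Three questions remain open. The estimators behind Theorems 1–3 need not be computationally efficient. The two noise levels in Theorem 2 differ by a factor of up to about two. Finally, we have not treated general confusion matrices, where a biased i.i.d. truth is also an obstruction.

# Appendix

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The process $X=s_iS'-s_jS$ has increments $a_t(s_iY_{j,t}-s_jY_{i,t})$. Whatever $g_t$ is, these have conditional mean zero and absolute value at most $2|a_t|$. By Hoeffding's lemma, $\exp(\pm\eta X-2\eta^2V)$ are supermartingales for each $\eta>0$. By the maximal inequality, with probability at least $1-2e^{-x}$,
$$|X|\le2\eta V+x/\eta\qquad\text{for all }T.$$
If $\Sigma_{e,T}\ge\sigma$, then $S\ge\sigma$ and $V\le4S$. Divide by $s_iS$ and take $\eta=\sigma^{-1/2}$. ∎

*Proof of Lemma 2.* For each integer $\sigma\ge1$, apply Lemma 1 with $x=\sigma^{1/4}$ to the first $\sigma$ virtual workers and all oriented edges. The failure probabilities $4|E|\sigma e^{-\sigma^{1/4}}$ are summable, so almost surely the conclusion holds for all large $\sigma$.

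On the event in the statement, the maximum of $\Sigma^{(k)}_{e,n}-k$ tends to infinity. For the selected triple, $\sigma=\lfloor\Sigma^{(k)}_{e,n}\rfloor$ therefore tends to infinity and is eventually at least $k$. Hence the error of the selected ratio tends to zero. Also $\tilde C_{ij}\to s_is_j$ on every edge, by the law of large numbers. So (2) converges to $s$. ∎

## B. Proof of Lemma 4

**Step 1: a reverse hypercontractive inequality.** Let $(U_t,\tilde U_t)$, $t\le T$, be independent pairs of $\pm1$ variables with $\mathbb P(\tilde U_t=v\mid U_t)\ge\epsilon$ for $v=\pm1$. We claim that every positive $f$ satisfies
$$\mathbb E\Bigl[\mathbb E[f(\tilde U)\mid U]^{-\epsilon}\Bigr]\le\exp\bigl(-\epsilon\,\mathbb E\log f(\tilde U)\bigr).\tag{3}$$

First let $T=1$ and normalize $\mathbb Ef(\tilde U)=1$. Write
$$\mathbb P(\tilde U=v\mid U)=\epsilon\,\mathbb P(\tilde U=v)+(1-\epsilon)K(v\mid U).$$
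Then $K$ is a Markov kernel carrying the law of $U$ to that of $\tilde U$. So $x=Kf(U)$ has $\mathbb Ex=1$, and $\mathbb E\log x\ge\mathbb E\log f(\tilde U)$ by Jensen's inequality. The conditional expectation in (3) is $z=\epsilon+(1-\epsilon)x$, and for all $x>0$,
$$z^{-\epsilon}\le1+\epsilon^2(x-1)-\epsilon\log x.$$
Indeed, the two sides and their first derivatives agree at $x=1$. The ratio of their second derivatives is
$$(1+\epsilon)(1-\epsilon/z)^2z^{-\epsilon}\le\exp\bigl(\epsilon(1-2/z-\log z)\bigr)\le1,$$
because $\log z\ge1-1/z$. Taking expectations and using $1+y\le e^y$ proves (3) for $T=1$.

For general $T$, let $P$ be the transition operator of coordinates $2,\dots,T$. Fix $U_2,\dots,U_T$ and apply the case $T=1$ in the first coordinate. Convexity of log-sum-exp gives
$$\mathbb E_{\tilde U_1}\log Pf\ge\log P\exp\bigl(\mathbb E_{\tilde U_1}\log f\bigr).$$
Now apply the induction hypothesis to $\exp(\mathbb E_{\tilde U_1}\log f)$.

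**Step 2: the test.** Let $\mu$ attain $D_r(\mathcal H)$, and let $p>0$ be the density of $\mu Q_r$ with respect to $\lambda$. For $g\in\mathcal H$, the derivative of the divergence at $\mu$ in the direction $\delta_g-\mu$ is nonnegative. This says that
$$Q_r(\log p)(g)\ge D.\tag{4}$$

Let $f=\sqrt p$ and $\rho_0=r/\kappa$. For $\rho\in[0,\rho_0]^W$, let $Q_\rho$ use the mean $\rho_{i_t}$ at coordinate $t$. Define
$$\Lambda=\sup_{\rho\in[0,\rho_0]^W}(Q_\rho f)^2.$$
Group the Fourier expansion of $f$ as $\sum_df_d$, where $d_i$ counts the coordinates $t$ in a character that have $i_t=i$. The $f_d$ are orthogonal, and $Q_\rho f=\sum_d\bigl(\prod_i\rho_i^{d_i}\bigr)f_d$. By Cauchy–Schwarz,
$$\Lambda\le(1-\rho_0^2)^{-W}\sum_df_d^2.$$
Since $\mathbb E_\lambda f^2=1$ and $1-\rho_0^2\ge\epsilon$, we get $\mathbb E_\lambda\Lambda\le\epsilon^{-W}$.

**Step 3: its power.** Given $(s,g)$, take $\rho_i=r/s_i\le\rho_0$, and let $\tilde U$ be $U$ with this noise added. Then $\tilde U$ has law $\delta_gQ_r$, and the hypothesis of Step 1 holds. By (3) and (4),
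$$\mathbb E\,\Lambda(U)^{-\epsilon/2}\le\mathbb E\,(Q_\rho f(U))^{-\epsilon}\le e^{-\epsilon D/2}.$$
Markov's inequality completes the proof. ∎

## C. Proof of Theorem 1

*Proof of Lemma 5.* Let $P_0$ make the tasks independent, with law $p_0$ on regular tasks and the uniform law on irregular ones. Let $P$ and $P'$ be the laws of all labels under $s^{\alpha,\beta}$ and $s^{\beta,\alpha}$, with $g\sim\mu$. The irregular labels take finitely many values, so $P\ll P_0$. Exchanging the two labels of each regular task preserves $p_0$, so $P'\ll P_0$ as well. Let $f$ and $f'$ be the densities.

We first show that $f>0$ almost everywhere. Flipping a given finite set of labels preserves $P$-null sets. Hence the set of all finite modifications of points of $\{f=0\}$ is $P$-null. It is a tail event, so its $P_0$-probability is $0$ or $1$, and $P\ll P_0$ excludes $1$. Likewise $f'>0$ almost everywhere.

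Next we show that the other tasks say little about $g_t$ when $t$ is large. Work under $s^{\alpha,\beta}$, let $t$ be regular, and put $e_t=\mathbb E[g_t\mid Y_l,\ l\ne t]$. Under $P_0$ the label $U_t$ is centered and independent of the other tasks. Therefore
$$\alpha\,\mathbb E|e_t|=\mathbb E[U_t\operatorname{sgn}e_t]=\mathbb E_0[fU_t\operatorname{sgn}e_t]\le\mathbb E_0\bigl|f-\mathbb E_0[f\mid Y_1,\dots,Y_{t-1}]\bigr|\longrightarrow0.$$
With $m_t=m(Y_t)$ as in (1), Bayes' rule gives $\mathbb E[g_t\mid Y]=(e_t+m_t)/(1+e_tm_t)$. This is within $2|e_t|$ of $m_t$. Moreover $U_tm_t\ge\Delta:=(\alpha-\beta)/(1-\alpha\beta)>0$.

Let $\hat g_t=\pm1$ be the decision of any schema at any horizon. (Replacing a zero score by $+1$ can only lower the loss.) The oracle follows $U_t=Y_{i_t,t}$, so the excess error probability on task $t$ is
$$\mathbb E\bigl[U_tg_t\,\mathbf 1\{\hat g_t\ne U_t\}\bigr]\ge\Delta\,P(\hat g_t\ne Y_{i_t,t})-o(1).$$
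The $o(1)$ is as $t\to\infty$, uniformly in the horizon. Under $s^{\beta,\alpha}$ the same bound holds with $P'$ and $j_t$.

When the two workers disagree, $\hat g_t$ differs from one of them. So the two excess errors add up to at least
$$\Delta\,\mathbb E_0\bigl[\min(f,f')\,\mathbf 1\{Y_{i_t,t}\ne Y_{j_t,t}\}\bigr]-o(1).$$
Disagreement has $P_0$-probability $(1-\alpha\beta)/2$, and $\min(f,f')>0$ almost everywhere. The expectation is therefore bounded below by a positive constant independent of $t$. Averaging over $t$ gives
$$\liminf_T\int\bigl(\overline R_T(s^{\alpha,\beta},g)+\overline R_T(s^{\beta,\alpha},g)\bigr)\,d\mu(g)>0.$$
By the reverse Fatou lemma, some instance has $\limsup_T\overline R_T>0$. ∎

We now prove the implications of the theorem.

**1 ⇒ 3.** Suppose $D_r(\mathcal H)<\infty$. Then $\mu Q_r\ll\lambda$ for some $\mu$ concentrated on $\mathcal H$. Take $\alpha=r/2$ and $\beta=r/4$, so that $|m|<r$ in (1). Then $p_0(y)(1+vm(y)/r)$ is a Markov kernel from $v=\pm1$ to $y$. Applied on each regular task, it carries $\mu Q_r$ to the law of the labels and $\lambda$ to $p_0^{\otimes\infty}$. Kernels preserve absolute continuity, so Lemma 5 shows that condition 1 fails.

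**2 ⇒ 1.** Use the oracle vote with $\hat s$ in place of $s$. There are finitely many patterns of workers and labels on a task. So for $\hat s$ in some neighborhood of $s$, the two votes have the same sign whenever the oracle's is nonzero. The regret is then at most the probability that $\hat s$ lies outside this neighborhood, which tends to zero. This argument applies to any set of instances.

**4 ⇒ 3.** For every $\mu$ concentrated on $\mathcal H$, the law $\mu Q_r$ is singular with respect to $\lambda$.

**3 ⇒ 4 and 2.** Fix $n\ge1$. For $B\subset[0,1]^W\times\{\pm1\}^{\mathbb N}$, call $f:\{\pm1\}^{\mathbb N}\to[0,1]$ *admissible for $B$* if it is lower semicontinuous and $\mathbb E_{s,g}f(U)>1-2^{-n}$ for all $(s,g)\in B$. Let $\operatorname{cap}(B)$ be the infimum of $\|f\|_{L^2(\lambda)}$ over admissible $f$. We show that $\Theta=(0,1)^W\times\mathcal H$ has capacity zero.

*Compact sets.* A nonempty compact $B\subset\Theta$ lies in $[\kappa,1]^W\times\mathcal H'$ for some $\kappa\in(0,1)$ and some compact $\mathcal H'\subset\mathcal H$. Let $r=\kappa/2$, and let $d_T$ be the deficiency of the set of length-$T$ prefixes of $\mathcal H'$.

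The sequence $d_T$ is unbounded. Otherwise, lift minimizing priors to $\mathcal H'$ and take a weak limit point $\mu$. Every finite marginal of $\mu Q_r$ then has divergence at most $\sup_Td_T$ from $\lambda$. Hence so does $\mu Q_r$, contradicting condition 3.

By Lemma 4, the indicator of $\{\log\Lambda>d_T/2\}$ is admissible for $B$ when $d_T$ is large. Its squared norm is at most $\epsilon^{-W}e^{-d_T/2}$. So $\operatorname{cap}(B)=0$.

*Borel sets.* We use Choquet's theorem (Kechris, 1995, Theorem 30.13). Suppose a finite set function on a Polish space is monotone, continuous along increasing unions, and outer regular on compact sets. Then its value on a Borel set is the supremum of its values on compact subsets.

Monotonicity is clear. The map $(s,g)\mapsto\mathbb E_{s,g}f(U)$ is lower semicontinuous, so a function admissible for $B$ is admissible for an open neighborhood of $B$. This gives outer regularity.

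Now let $B_k\uparrow B$ and $c=\lim_k\operatorname{cap}(B_k)$. Choose $h_k$ admissible for $B_k$ with $\|h_k\|\to c$. For $l\ge k$, the average $(h_k+h_l)/2$ is admissible for $B_k$. The parallelogram law gives
$$\|h_k-h_l\|^2\le2\|h_k\|^2+2\|h_l\|^2-4\operatorname{cap}(B_k)^2\longrightarrow0.$$
Pass to a subsequence with $\sum_k\|h_{k+1}-h_k\|<\infty$. The pointwise supremum $\sup_{l\ge k}h_l$ is admissible for $B$. Its norm is at most $\|h_k\|+\sum_{l\ge k}\|h_{l+1}-h_l\|$, which tends to $c$. So $\operatorname{cap}(B)=c$, and Choquet's theorem gives $\operatorname{cap}(\Theta)=0$.

*Conclusion.* For each $n$, choose a corresponding $f_n$ admissible for $\Theta$ with $\|f_n\|\le2^{-n}$. Let $F=\{u:f_n(u)\to1\}$. Since $\sum_n\mathbb E_\lambda f_n<\infty$, we have $\lambda(F)=0$. Since $\sum_n\mathbb E_{s,g}(1-f_n(U))<\infty$, we have $U\in F$ almost surely under every $(s,g)\in\Theta$. Constant skill vectors give condition 4.

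Finally,
$$M_t=1+\sum_n\mathbb E_\lambda[f_n\mid u_1,\dots,u_t]$$
is a finite positive martingale under $\lambda$. By lower semicontinuity, $\liminf_t\mathbb E_\lambda[f_n\mid u_1,\dots,u_t]\ge f_n(u)$ at every $u$. So $M_t\to\infty$ on $F$, by Fatou's lemma. Lemmas 3 and 2 give condition 2. ∎

## D. Proof of Theorem 2

*Proof of Lemma 6.* We lift the problem to Gaussian space. Let $\omega$ be the standard Gaussian measure on $\mathbb R^T$, let $D=\mathrm{KL}(\nu\|\lambda)$, and put $f_0(x)=\frac{d\nu}{d\lambda}(\operatorname{sgn}x)$. Then $\int f_0\log f_0\,d\omega=D$.

Let $L_1$ and $L_2$ be the Ornstein–Uhlenbeck generators $\sum(\partial_t^2-x_t\partial_t)$, summed over $t\in J$ and $t\notin J$ respectively. Put $f_\tau=e^{\tau_1L_1+\tau_2L_2}f_0$. Since $f_0$ lies between positive constants, $f_\tau$ and $\phi=\log f_\tau$ have bounded derivatives of every order when $\tau_1,\tau_2>0$. This justifies the integrations by parts below.

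A sample from $f_\tau\omega$ has coordinates $e^{-\tau_k}v_t|N_t|+\sqrt{1-e^{-2\tau_k}}\,N'_t$ in block $k$, where $v\sim\nu$ and $N,N'$ are independent standard Gaussian vectors. By Sheppard's formula, its sign vector has law $P_\rho$ with $\rho_k=\frac2\pi\arcsin e^{-\tau_k}$. On $I^2$ the map $\rho\mapsto\tau$ is Lipschitz, and $\tau_1,\tau_2\ge2\delta$ for some $\delta=\delta(I)>0$.

Define the Fisher information $\mathcal I_k(\tau)=\int(L_kf_\tau)^2/f_\tau\,d\omega$. We claim that
$$\mathcal I_k(\tau)\le\frac{D}{\delta^2(1-e^{-2\delta})}\qquad\text{whenever }\tau_1,\tau_2\ge2\delta.\tag{5}$$
Since $\|\partial_{\tau_k}\sqrt{f_\tau}\|^2_{L^2(\omega)}=\mathcal I_k/4$, integrating (5) along a segment bounds $d_H(f_\tau\omega,f_{\tau'}\omega)$. Taking signs cannot increase $d_H$, so (5) implies the lemma.

To prove (5), let $\nabla_k$ be the gradient in block $k$. The operator $\tilde L=L_k+\nabla_k\phi\cdot\nabla_k$ is symmetric with respect to $f_\tau\omega$, and $\tilde L\phi=L_kf_\tau/f_\tau$. The integrated Bochner identity for the potential $|x|^2/2-\phi$ reads
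$$\mathcal I_k(\tau)=\int\Bigl(\|\nabla_k^2\phi\|_{\mathrm F}^2+\bigl\langle\nabla_k\phi,(\mathrm{Id}-\nabla_k^2\phi)\nabla_k\phi\bigr\rangle\Bigr)f_\tau\,d\omega.$$
By Mehler's formula, $f_\tau$ equals
$$\exp\Bigl(-\sum_k\frac{e^{-2\tau_k}}{2(1-e^{-2\tau_k})}|x^{(k)}|^2\Bigr)$$
times a mixture of exponentials of linear functions, where $x^{(k)}$ is block $k$ of $x$. Such a mixture is log-convex. Hence $\mathrm{Id}-\nabla^2\phi\preceq(1-e^{-2\delta})^{-1}\mathrm{Id}$ when $\tau_1,\tau_2\ge\delta$. In that range,
$$(1-e^{-2\delta})\,\mathcal I_k(\tau)\le\Gamma(\tau):=\int\bigl(\|\nabla^2\phi\|_{\mathrm F}^2+|\nabla\phi|^2\bigr)f_\tau\,d\omega.\tag{6}$$

Now fix $\tau$ with $\tau_1,\tau_2\ge2\delta$. For $u\in[-\delta,0]$, let $\tau(u)=\tau+(u,u)$ and $\Phi(u)=\int f_{\tau(u)}\log f_{\tau(u)}\,d\omega$. The entropy identities for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5) give
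$$0\le\Phi\le D,\qquad\Phi'\le0,\qquad\Phi''(u)=2\Gamma(\tau(u)).$$
By Taylor's theorem at $0$, there is $u\in[-\delta,0]$ with
$$D\ge\Phi(-\delta)\ge\delta^2\,\Gamma(\tau(u)).\tag{7}$$
Finally, $f_\tau$ is obtained from $f_{\tau(u)}$ by a Markov operator that preserves $\omega$ and commutes with $L_k$. Convexity of $(y,z)\mapsto y^2/z$ gives $\mathcal I_k(\tau)\le\mathcal I_k(\tau(u))$. Together with (6) at $\tau(u)$ and (7), this proves (5). ∎

**Lower bound.** Choose $\kappa<\beta_0<\alpha_0<1$ with $(\alpha_0+\beta_0)/(1+\alpha_0\beta_0)<r'$, which the condition on $r'$ permits. Put $\alpha=\alpha_0e^\zeta$ and $\beta=\beta_0e^{-\zeta}$. The same inequalities hold for $\zeta$ in some interval $[0,\zeta_0]$ depending only on $\kappa$ and $r'$. Let $\mu$ attain $D=D_{r'}(\mathcal H)$. Let $P^\zeta$ be the law of the labels under $s^{\alpha,\beta}$ and $g\sim\mu$.

The labels are equivalent to the pair $(B,U)$, where $B_t=Y_{i_t,t}Y_{j_t,t}$. The vector $B$ is independent of $g$, and its law does not depend on $\zeta$. Given $B$ and $g$, the $U_t$ are independent with means $g_t(\alpha+B_t\beta)/(1+B_t\alpha\beta)$. So given $B$, the vector $U$ has the law $P_\rho$ of Lemma 6, with
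$$\nu=\mu Q_{r'},\qquad J=\{t:B_t=1\},\qquad\rho=\frac1{r'}\Bigl(\frac{\alpha+\beta}{1+\alpha\beta},\ \frac{\alpha-\beta}{1-\alpha\beta}\Bigr).$$
Here $0<\rho_2<\rho_1<1$, and $\rho$ is smooth in $\zeta\in[0,\zeta_0]$. Averaging Lemma 6 over $B$ gives $d_H^2(P^0,P^\zeta)\le c_3\zeta^2D$, where $c_3=c_3(\kappa,r')$.

Take $\zeta$ to be a small constant multiple of $(1+D)^{-1/2}$, so that the total variation distance is at most $1/2$. The two skill vectors are at distance at least $\alpha_0\zeta$. Le Cam's two-point bound gives $\mathcal R(\mathcal H)\ge\alpha_0^2\zeta^2/16$.

**Upper bound.** Let $D$, $\epsilon$ and $\Lambda$ be as in Lemma 4. Since $\mathcal R\le1$, we may assume $D\ge4W\log(1/\epsilon)$. Apply Lemma 3, with $n_0=0$, to $M_t=\mathbb E_\lambda[\Lambda\mid u_1,\dots,u_t]$. With probability at least $1-e^{-\epsilon D/4}$, the scores at time $T$ sum to at least
$$D/2-W\log(1/\epsilon)\ge D/4.$$
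On this event the edge with the largest score has score at least $\sigma=D/(4|E|)$. Use that edge in (2).

By Lemma 1 and a union bound over edges, the probability that this event holds and the ratio has error above $(8+x)/(\kappa\sqrt\sigma)$ is at most $2|E|e^{-x}$. Clip the ratio to $[\kappa,1/\kappa]$. Integrating over $x$, and adding the contribution of the complementary event, shows that its mean squared error is $O(1/D)$.

Clip each $\tilde C_{uv}$ to $[\kappa^2,1]$. Its mean squared error is at most $1/N_{\min}$. In (2), each $\log\hat s_v$ is a linear combination, with coefficients at most $1$ in absolute value, of at most $W+1$ logarithms of these clipped quantities. The logarithm is Lipschitz on their ranges. Clipping $\hat s$ to $[\kappa,1]^W$ now gives the stated bound. ∎

## E. Proof of Theorem 3

With the notation of (1), the mutual information between a fair bit $g_t$ and its two labels is
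$$I(\alpha,\beta)=\mathbb E\log\bigl(1+g_tm(Y_t)\bigr)=\chi(\alpha)+\chi(\beta)-\chi(\alpha\beta).$$
The expectation has the same value for either fixed $g_t$. If $\alpha\beta\ge c$, then for each $k\ge1$,
$$\alpha^{2k}+\beta^{2k}-(\alpha\beta)^{2k}\ge2(\alpha\beta)^k-(\alpha\beta)^{2k}\ge2c^k-c^{2k}.$$
The series for $\chi$ therefore gives $I(\alpha,\beta)\ge w(c)\log2$, with equality at $\alpha=\beta=\sqrt c$.

**Part (a).** Choose $R$ with $\dim\mathcal H<R<w(c)$. For each $k\ge1$, cover $\mathcal H$ by cylinders with $\sum_v2^{-R|v|}\le2^{-k}$. Put mass $2^{-R|v|}$ on each cylinder of each cover, and complete the result to a probability measure $\mu$. For every $g\in\mathcal H$, the cylinder of $(g_1,\dots,g_T)$ then has mass at least $2^{-RT}$ for infinitely many $T$.

For a rational vector $x\in(0,1)^W$, let $m_t$ be $m(Y_t)$ computed with skills $x_{i_t},x_{j_t}$. Set $m_t=0$ on irregular tasks. Define
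$$q_t=\frac{\int g'_t\prod_{l<t}(1+g'_lm_l)\,d\mu(g')}{\int\prod_{l<t}(1+g'_lm_l)\,d\mu(g')}.$$
Our list consists of the virtual workers $a_t=\eta q_t$, for all such $x$ and all rational $\eta\in(0,1]$.

Fix $(s,g)\in\mathcal S_c\times\mathcal H$. Telescoping gives, for infinitely many $T$,
$$\prod_{t\le T}(1+q_tm_t)=\int\prod_{t\le T}(1+g'_tm_t)\,d\mu(g')\ge2^{-RT}\prod_{t\le T}(1+g_tm_t).$$
If $x$ is close enough to $s$, there is $\delta>0$ such that $\mathbb E\log(1+g_tm_t)\ge R\log2+2\delta$ on every regular task. These logarithms are independent and bounded. So almost surely $\sum_{t\le T}q_tm_t\ge\delta T$ for infinitely many $T$.

On a regular task with workers $i,j$,
$$m_t=\frac{x_i(1-x_j^2)}{1-x_i^2x_j^2}\,Y_{i,t}+\frac{x_j(1-x_i^2)}{1-x_i^2x_j^2}\,Y_{j,t},$$
and both coefficients lie in $[0,1]$. Hence, on some oriented edge $(i,j)$, we have $\sum q_tY_{i,t}\ge\delta'T$ infinitely often, where $\delta'=\delta/(2|E|)$. For $\eta\le\delta'$, the score of $\eta q$ on that edge is then at least $\frac34\eta\delta'T$ infinitely often. By Lemma 2 skills are estimable, and learnability follows as in Appendix C.

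**Part (b).** Choose $\alpha>\beta$ with $\alpha\beta=c$, close enough to $\sqrt c$ that $I(\alpha,\beta)<R\log2$.

We use the soft-covering lemma (Wyner, 1975; for total variation, Cuff, 2013). Consider a memoryless channel on finite alphabets and an input law whose mutual information is below $R$ bits. Draw $\lfloor2^{Rn}\rfloor$ words of length $n$ independently from the input law. The lemma states that the output law of a uniformly chosen word converges, in expected total variation, to the i.i.d. output law.

Apply this to the channel (1) with fair inputs. For each $k$ we obtain a length $n_k$ and a list $\mathcal C_k$ of at most $2^{Rn_k}$ words whose output law is within $2^{-k}$ of $p_0^{\otimes n_k}$. Let $\mathcal H=\mathcal C_1\times\mathcal C_2\times\cdots$. This set is closed and has $\dim\mathcal H\le R$.

Let $\mu$ choose the blocks independently and uniformly from their lists. The output law of each block has full support, and its squared Hellinger distances to $p_0^{\otimes n_k}$ are summable over $k$. By the theorem of Kakutani (1948), the product of these laws is equivalent to $p_0^{\otimes\infty}$. Restricting to the regular tasks verifies the hypothesis of Lemma 5. Both $s^{\alpha,\beta}$ and $s^{\beta,\alpha}$ lie in $\mathcal S_c$, which completes the proof. ∎

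## F. Proof of Theorem 4

For a finite, possibly empty set $K\subset\mathbb N$ of lags, let $\pi_t=(i_t,j_t,(i_{t-l})_{l\in K})$. This is defined for regular tasks $t$ larger than every lag, and it takes finitely many values. Our list consists of the virtual workers
$$a_t=\pm\eta\,\mathbf 1\{\pi_t=\pi\}\prod_{l\in K}U_{t-l},$$
over all $K$, all values $\pi$, both signs and all rational $\eta\in(0,1]$, ordered by description length. The scores of the first $T$ of them can be computed in time polynomial in $T$.

Suppose $g$ is not normal. Expanding the indicator of a word in characters shows that, for some $K$, the averages $\frac1T\sum_{t\le T}g_t\prod_{l\in K}g_{t-l}$ do not tend to zero. So there are a value $\pi$, a sign and $\delta>0$ such that
$$\pm\sum_{t\le T:\ \pi_t=\pi}g_t\prod_{l\in K}g_{t-l}\ge\delta T\qquad\text{for infinitely many }T.$$

When $\pi_t=\pi$, the mean of $U_t\prod_{l\in K}U_{t-l}$ is $b\,g_t\prod_{l\in K}g_{t-l}$, where $b>0$ is a product of skills determined by $\pi$. These variables are bounded and finitely dependent, so the strong law of large numbers applies. Almost surely, the score on the edge named by $\pi$ is at least $\eta b\delta T/2-\eta^2T/4$ for infinitely many $T$. For $\eta<2b\delta$ this is unbounded. Lemma 2 gives $\hat s\to s$, and the regret bound follows as in Appendix C. ∎
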